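# Random Marginals of Graphical Model Structures Are Line Graphs

Claude

*Autonomous unpublished manuscript*

**Summary**

Methods for combining graphical models start from the structures of several small marginal models. We ask what such a structure looks like when its $n$ variables are drawn at random from $N$. For every graph on $N$ nodes we construct a multigraph with $N$ edges whose line graph has the same random marginal structures, up to total variation distance $13n^2/N$. If the graph is decomposable, the line graph of a forest reproduces all but a fraction $14n^2/N$ of its marginal structures node for node. For general graphs, the worst-case error of node-for-node reproduction has the larger order $(n^2/N)\log\log N$. All three orders are optimal. We deduce a sharp finite de Finetti theorem for priors on model structures.

**Keywords:** Combined model structure; Decomposable graph; Finite exchangeability; Line graph; Marginalization; Minimal connector

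## 1 Introduction

An undirected graph $G$ records conditional independence by separation (Lauritzen, 1996). If only the variables in a set $A$ are observed, the remaining separations are those of a graph $G_A$, in which two nodes are adjacent when a path of $G$ joins them through unobserved nodes. Kim (n.d.) calls $G_A$ a node-subgraph or marginal structure, and studies how several marginal structures of a decomposable graph can be combined. He treats first the case where the minimal connectors are single nodes, and then the general case. Kim (2006) develops the same notion under the name of Markovian subgraph. Keret, Taeb and Shojaie (2026) reconstruct general undirected graphs from such structures by integer programming.

In this literature the observed sets are given. We ask instead which structures are typical: if $G$ is arbitrary and $A$ is a small random set, what can $G_A$ be?

Consider, in clique notation, the structures
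$$[12][23][34],\qquad [123][234],\qquad [12][23][24].$$
Each is a marginal structure of arbitrarily large decomposable graphs. It turns out that the first can occur with probability bounded away from zero in large decomposable graphs. The second can do so only in non-decomposable graphs, and the third cannot do so at all. The reason is that the first is the line graph of a path, the second is the line graph of a path with its middle edge doubled, and the third is not a line graph.

We prove that, as far as the law of $G_A$ is concerned, every graph on $N$ nodes can be replaced by a line graph when $|A|=o(\sqrt N)$. One may ask for more, namely a line graph $L$ on the same nodes with $L_A=G_A$ for most $A$. This is possible for every graph precisely when $|A|=o(\sqrt{N/\log\log N})$.

The closest earlier results concern other operations. Diaconis and Freedman (1980) prove a finite de Finetti theorem for sequences, and Lauritzen, Rinaldo and Sadeghi (2019) prove one for graphs under passage to induced subgraphs. Such theorems compare sampling with and without replacement from the same object. That argument is unavailable here, since duplicating a node destroys the separations it provides. Hénard and Maillard (2016, Theorem 2) represent the infinite families of random rooted trees that are compatible under random edge contraction. Our results reduce marginalization in an arbitrary graph to edge contraction in a multigraph, with finite error bounds. To our knowledge, neither this reduction nor the two thresholds have been given before.

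The proofs use the $st$-orderings of Lempel, Even and Cederbaum (1967) and the heavy-path device of Sleator and Tarjan (1983). They also pass to a sparse subgraph, in the spirit of Nagamochi and Ibaraki (1992).

Section 2 fixes notation, and Section 3 gives the decomposition on which both approximations rest. Section 4 approximates the law of $G_A$, and Section 5 approximates $G_A$ itself. Section 6 proves optimality. Section 7 applies the results to combined structures and to priors, and Section 8 concludes. Two longer proofs are in the Appendix.

## 2 Notation and basic facts

Throughout, $G=(V,E)$ is a simple graph with $N\ge2$ nodes, not necessarily connected. For $A\subseteq V$, two nodes of $A$ are adjacent in $G_A$ if some path of $G$ joins them and has no interior node in $A$.

A set $S$ *separates* $x,y\notin S$ if they lie in different components of $G-S$. It is a *minimal separator* of $x$ and $y$ if no proper subset separates them. In that case every node of $S$ has a neighbor in each of these two components. In a connected decomposable graph, the minimal separators are the intersections of adjacent cliques of a junction tree (Blair and Peyton, 1993), which Kim calls minimal connectors. In particular, a decomposable graph has fewer than $N$ nonempty minimal separators.

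A *multigraph* $M$ may have loops and parallel edges. Its *line graph* $L(M)$ has the edges of $M$ as nodes, two being adjacent if they share an end. "Line graph" always has this meaning. The line graph of a forest is decomposable, and each of its minimal connectors is a single node lying in exactly two cliques.

**Lemma 2.1**

*(i) If $S\cup\{x,y\}\subseteq A$, then $S$ separates $x,y$ in $G_A$ if and only if it does so in $G$. Hence $(G_A)_{A'}=G_{A'}$ for $A'\subseteq A$. Also, $x,y$ are non-adjacent in $G_A$ if and only if $A$ contains a minimal separator of them in $G$.*

*(ii) Two edges in $F\subseteq E(M)$ are adjacent in $L(M)_F$ if and only if they have ends in a common component of $M-F$. Hence marginal structures of line graphs are line graphs, and likewise for line graphs of forests.*

*(iii) In a line graph, no node is by itself a minimal separator of each pair among three nodes. No node that is by itself a minimal separator belongs to a minimal separator of size two.*

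**Proof:** For (i), a path of $G$ visits $A$ along a path of $G_A$, and each edge of $G_A$ expands to a path of $G$ with no interior node in $A$. The first statement of (ii) restates the definition. It shows that $L(M)_F$ is the line graph of the multigraph obtained by contracting the edges outside $F$.

For (iii), deleting one edge splits a component of $M$ into at most two parts, and a one-edge minimal separator is a bridge. The edges of a two-edge minimal separator join the same two components of the remaining multigraph, so they lie on a cycle. □

For a tuple $X=(x_1,\dots,x_n)$ of distinct nodes, $G_X$ denotes $G_{\{x_1,\dots,x_n\}}$ with $x_i$ renamed $i$. Let $\mu_n(G)$ be the law of $G_X$ when $X$ is uniform among such tuples. We write $d_{TV}$ for total variation distance.

## 3 Chains, ports and regular samples

Attach a new pendant node, called a *root*, to each component of $G$, and call the result $\hat G$. Roots are never sampled and do not affect $G_A$. The *descendants* of $v\in V$ are the nodes that $v$ separates from the root of its component.

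A *block* of $\hat G$ is a maximal 2-connected subgraph or a bridge. Let $\mathrm{top}(B)$ be the node of a block $B$ nearest the root. Each $v\in V$ lies in exactly one block of which it is not the top, its *home block*. Among the nodes of $B$ other than the top, choose $\mathrm{end}(B)$ with the most descendants. The nodes of $B$ other than its top and end are its *inner* nodes.

We use the following theorem of Lempel, Even and Cederbaum (1967). For distinct nodes $s,t$ of a block, the block can be ordered from $s$ to $t$ so that every node but $s$ has an earlier neighbor and every node but $t$ has a later one. (It is usually stated for adjacent $s,t$. Adding the edge $st$ gives the general case.) Order each block in this way from its top to its end.

**Chains.** If $\mathrm{end}(B)$ has descendants, choose one block with top $\mathrm{end}(B)$ as the successor of $B$. Concatenating the orders along a maximal sequence of successive blocks gives an ordered set $\bar P$. Its first node is the *base* $c_P$, its last is the *tip* $t_P$, and $P=\bar P\setminus\{c_P\}$ is a *chain*.

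The chains partition $V$, and each edge of $\hat G$ lies in exactly one $\bar P$. A tip has no descendants, so it is never a base. Unless $c_P$ is a root, the chain containing $c_P$ is the *parent* of $P$. Let $D_P$ be the union of $P$ and all chains below it in the resulting forest.

**Ports.** For a chain $P$ and $v\in P$, define the following nonempty sets of edges:

- $v^-$, the edges from $v$ to earlier nodes of $\bar P$;
- $v^+$, the edges from $v$ to later nodes of $\bar P$, provided $v\ne t_P$;
- $P^+$, the edges from $c_P$ to $P$.

We call $v^\pm$ *ports* of $v$, and $P^+$ a port of $c_P$. There are $2N$ ports, each contained in one block. Within a block, the top and the end have one port each, and the inner nodes have two.

Each edge of $\hat G$ lies in one port at each of its ends. It can therefore be viewed as an edge of a graph $\Gamma$ whose nodes are the ports. The components of $\Gamma$ are called *junctions*.

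Choose a spanning tree in each junction. Let $G'$ be the spanning subgraph of $\hat G$ formed by the chosen edges. It has fewer than $2N$ edges and contains an edge of every port. For $v\in P$, fix an earlier $G'$-neighbor $\mathrm{lo}(v)\in\bar P$ and, if $v\ne t_P$, a later $G'$-neighbor $\mathrm{hi}(v)\in P$.

**Definition 3.1** *For $X\in V^n$, put $A=\{x_1,\dots,x_n\}$ and $A_i=\{x_j:j\ne i\}$. The index $i$ is* regular *if:*

*(a) $x_i$ is not in $A_i$ and has no $G'$-neighbor in $A_i$;*

*(b) for each port of $x_i$, the $G'$-edges in that port lead into a single component of $G'-A$;*

*(c) if $x_i=t_P$, then $A_i\cap\bar P=\emptyset$;*

*(d) if $x_i\in\{c_P,t_P\}$ and $A_i\cap D_P\ne\emptyset$, then $P$ has a parent $Q$, and $A_i\cap D_Q\subseteq D_P$.*

*The tuple $X$ is* regular *if all its indices are.*

A regular tuple has distinct entries. A regular index stays regular when other entries are deleted.

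**Lemma 3.1** *If $x_1,\dots,x_n$ are independent and uniform on $V$, each index is irregular with probability at most $13(n-1)/N$.*

**Proof:** Since $G'$ has fewer than $2N$ edges, (a) fails with probability at most $5(n-1)/N$. Since $\sum_P|\bar P|\le2N$, (c) fails with probability at most $2(n-1)/N$.

For (d), condition on $A_i$. A violation requires $A_i\cap D_P$ to be nonempty and $P$ to be the highest chain with this intersection. These intersections are pairwise nested or disjoint, so there are at most $2(n-1)$ such chains. Each excludes two values of $x_i$. Thus (d) fails with probability at most $4(n-1)/N$.

For (b), condition on $A_i$ again. For each chain $P$, insert the nodes of $\bar P\setminus A_i$ in decreasing order and follow the components of the subgraph they induce in $G'$. Call a node *merging* if its insertion unites two or more components.

Apart from $t_P$, and from $c_P$ which comes last, a node $v$ starts a new component only if $\mathrm{hi}(v)\in A_i$. So the number of merging nodes is at most the number of $v\in P$ with $\mathrm{hi}(v)\in A_i$. Insertion in increasing order gives the same bound with $\mathrm{lo}$ in place of $\mathrm{hi}$.

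A fixed node lies in $A_i$ with probability at most $(n-1)/N$. The expected number of merging nodes, over all chains and both directions, is therefore at most $2(n-1)$. If $x_i$ satisfies (a) and is never merging, it satisfies (b). This contributes $2(n-1)/N$, and $5+2+4+2=13$. □

For regular $X$, assign to each port $\pi$ a component $\kappa(\pi)$ of $G'-A$. If $\pi$ belongs to a node outside $A$, take the component containing that node. Otherwise take the component in (b).

**Lemma 3.2** *For regular $X$, the map $\kappa$ is constant on each junction.*

**Proof:** By (a), each edge of $G'$ has an end outside $A$. Both its ports receive the component of that end. The edges of $G'$ connect each junction. □

## 4 The law of a random marginal structure

Define a multigraph $M$ whose vertices are the junctions, together with one extra vertex $\rho^-$ for each root $\rho$. We denote a junction by any of its ports. There is one edge $e(v)$ for each $v\in V$:

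- if $v$ is not a tip, $e(v)$ joins $v^-$ to $v^+$;
- $e(t_P)$ joins $c_P^-$ to $P^+$, and is called the *stem* of $P$.

A base can separate in two ways: along its own chain, or by cutting off a chain below it. One edge cannot in general do both. A tip separates nothing in a regular sample, so its edge is free to perform the second task. The next lemma makes this exchange precise.

**Lemma 4.1** *There is an injection $\phi$ from the regular $n$-tuples to the $n$-tuples of distinct edges of $M$ such that $G_X=L(M)_{\phi(X)}$.*

**Proof:** See the Appendix.

**Theorem 4.1** *For every graph $G$ with $N$ nodes there is a multigraph $M$ with $N$ edges such that, for all $n\le N$,*
$$d_{TV}\big(\mu_n(G),\,\mu_n(L(M))\big)\le \frac{13n^2}{N}.$$
*In particular, for a uniform $n$-set $A$, the graph $G_A$ is a line graph with probability at least $1-13n^2/N$. Moreover, one can choose $A'\subseteq A$ so that $G_{A'}$ is always a line graph and $\mathbb E|A\setminus A'|\le13n^2/N$.*

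**Proof:** By Lemma 3.1, the regular tuples form a fraction at least $1-13n^2/N$ of $V^n$, and hence of the tuples with distinct entries. Lemma 4.1 matches them with equally many tuples of edges that give the same graphs. This proves the first claim, and Lemma 2.1(ii) gives the second.

For the last claim, draw $X$ uniformly from $V^n$ and extend its set of entries uniformly to an $n$-set $A$. The entries with regular indices form a regular tuple. Let $A'$ be their set. Then $G_{A'}$ is a line graph by Lemma 4.1, and $|A\setminus A'|$ is the number of irregular indices. □

The last claim is informative whenever $n=o(N)$: marginalizing over a vanishing fraction of the sample leaves a line graph. The multigraph $M$ does not depend on $n$. It can be built in linear time, since blocks and $st$-orderings can (Even and Tarjan, 1976).

## 5 Reproducing the marginal structures node for node

The map $\phi$ changes the identity of some sampled nodes. We now seek a line graph on $V$ that needs no such change.

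Divide the ports of each $v\in V$ into two classes, one possibly empty, in one of two ways:

- the *cut split* puts the ports in the home block in one class and the rest in the other;
- the *series split*, allowed only for inner nodes, puts $v^+$ in one class and the rest in the other.

Merge junctions whenever they contain ports of a common class, and give each empty class a new vertex. Let $M^*$ have, for each $v\in V$, an edge $v$ joining the vertices of its two classes. Put $L=L(M^*)$. Every edge of $G$ is an edge of $L$, because its two ports lie in one junction.

For $v\in V$ with home block $B$, let $a_v$ be the number of its descendants. Let $W_v$ consist of the nodes of $B$ other than the top, together with their descendants, and put $w_v=|W_v|$. By the choice of $\mathrm{end}(B)$, every inner node satisfies $w_v\ge2a_v$.

**Lemma 5.1** *Suppose $X$ is regular and $G_A\ne L_A$. Then some inner node $v\in A$ satisfies one of the following:*

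*(E1) $v$ has the series split, and $A$ contains a descendant of $v$;*

*(E2) $v$ has the cut split, $A$ contains two further nodes of $W_v$, and $v$ lies in a minimal separator $S\subseteq A$ of $G$ with $|S|\ge2$.*

**Proof:** See the Appendix.

**Theorem 5.1** *Let $A$ be a uniform $n$-subset of $V$. There is a line graph $L$ on $V$, containing every edge of $G$, such that*
$$\Pr(G_A\ne L_A)\le(20+2\log_2\log_2N)\,\frac{n^2}{N}.$$
*If $G$ is 2-connected or decomposable, the bound improves to $14n^2/N$, with $L$ independent of $n$. In the decomposable case, $L$ is the line graph of a forest.*

**Proof:** Put $p=n/N$ and draw $X$ uniformly from $V^n$. It suffices to bound the probability that $X$ is irregular or that (E1) or (E2) occurs. Indeed, the complementary event implies distinct entries, so conditioning on distinctness only increases its probability. Irregularity has probability at most $13n^2/N$.

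If $G$ is 2-connected, inner nodes have no descendants. Giving them all the series split excludes both events.

If $G$ is decomposable, use the cut split everywhere. Then $M^*$ is the forest in which each node is joined to the top of its home block. Only (E2) can occur. There are fewer than $N$ candidates for $S$, so it has probability at most $Np^2=n^2/N$.

In general, an inner node $v$ contributes at most $p\min(1,pa_v)$ under the series split, and at most $p^3w_v^2$ under the cut split. Choose the cheaper split. It remains to prove
$$\sum_{v\text{ inner}}\min(1,\,pa_v,\,p^2w_v^2)\le n\,(7+2\log_2\log_2N).\tag{1}$$

Call $v$ *large* if $pa_v>1$. In the forest where the parent of a node is the top of its home block, the large nodes and their roots form a subforest. Its leaves have disjoint sets of descendants, so there are fewer than $n$ leaves. Each large inner node has a large sibling that is not inner, namely the end of its home block. Hence there are fewer than $n$ large inner nodes, and they contribute at most $n$ to (1).

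Distribute each remaining nonzero term equally among the descendants of its node. Fix a node $u$, and let $v_1,\dots,v_r$ be the nodes that charge it, from lowest to highest. Put $\alpha_j=pa_{v_j}$. Then $p\le\alpha_1$, $\alpha_r\le1$, and
$$2\alpha_j\le pw_{v_j}\le\alpha_{j+1}\qquad(j<r).$$
The charge from $v_r$ is at most $p$. For $j<r$, the charge from $v_j$ is at most $p\min(1,\alpha_{j+1}^2/\alpha_j)$.

The indices $j<r$ with $\alpha_{j+1}\le\alpha_j^{2/3}$ together charge at most
$$p\sum_{j<r}\alpha_j^{1/3}\le p\sum_{k\ge1}2^{-k/3}<4p.$$
At each other index, the decreasing quantity $\log_2(1/\alpha_j)$ is multiplied by a factor less than $2/3$. For $j<r$ this quantity lies in $[1,\log_2N]$, so there are at most $1+2\log_2\log_2N$ such indices. Thus $u$ is charged at most $p(6+2\log_2\log_2N)$. Summing over $u$ proves (1). □

## 6 Optimality of the bounds

The class of line graphs cannot be reduced. Given a multigraph $M$ with $n$ edges, subdivide every edge into $r$ pieces and let $G$ be the line graph of the result. Then $G_X=L(M)$ with probability at least $n^{-n}$, however large $r$ is. If $M$ is a forest, $G$ is decomposable.

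The error terms cannot be reduced either.

**Theorem 6.1** *There are constants $\gamma>0$ and $N_0$ such that the following hold for $N\ge N_0$, $4\le n\le N$, and a uniform $n$-set $A$.*

*(i) Some tree $G$ with $N$ nodes satisfies*
$$\Pr(G_A\text{ is not a line graph})\ge\gamma\min\{1,\ n^2/N\}.$$

*(ii) Some connected graph $G$ with $N$ nodes, whose blocks are edges and cycles, satisfies*
$$\Pr(G_A\ne L_A)\ge\gamma\min\{1,\ (n^2/N)\log\log N\}$$
*for every line graph $L$ on its nodes.*

**Proof:** We first treat samples of size four in a graph $H$ with $s$ nodes.

For (i), let $H$ consist of three paths of $r$ nodes joined to a center, so that $s=3r+1$. By Lemma 2.1, the center together with one node from each path gives a marginal structure that is not a line graph. These sets form a fraction at least $24r^3/s^4\ge3/(8s)$ of the 4-sets.

For (ii), take integers $K\ge4$ and $b\ge K^2$, and put
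$$s=bK^{3^{K+1}},\qquad s_j=sK^{-3^j}\quad(1\le j\le K+1).$$
We define rooted graphs $H_j$ with $s_j$ nodes. Let $H_{K+1}$ be a path. For $j\le K$, put
$$\ell=s_j/K,\qquad d=(1-1/K)s_j/s_{j+1}.$$
Here $d$ is an even integer and $d\le\ell/4$. Form $H_j$ from a cycle $z_0,\dots,z_{\ell-1}$, rooted at $z_0$, by joining each of $z_1,\dots,z_d$ to the root of its own copy of $H_{j+1}$. Finally, form $H$ from $K^3$ copies of $H_1$ by joining their roots in a path.

Fix a copy of $H_j$ in $H$, with $j\le K$, and a node $c=z_i$ of its cycle with $1\le i\le d/2$. Consider two families of 4-tuples of distinct nodes.

1. The tuples $(c,x,y,y')$, where $x$ is in the copy of $H_{j+1}$ attached at $c$, and $y,y'$ are outside the copy of $H_j$. Here $\{c\}$ is a minimal separator of $x,y$. There are at least $s^2s_{j+1}/16$ such tuples.

2. The tuples $(c,u,x,y)$, where $u\in\{z_{d+1},\dots,z_{\ell-1}\}$, $x$ is in a copy attached at one of $z_{d/2+1},\dots,z_d$, and $y$ is outside the copy of $H_j$. Here $\{c,u\}$ is a minimal separator of $x,y$. Since $s_j^2/K\ge s\,s_{j+1}$, the number of these tuples is at least
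$$\frac{s_j}{2K}\cdot\frac{s_j}{4}\cdot\frac s2\ \ge\ \frac{s^2s_{j+1}}{16}.$$

By Lemma 2.1(i) and (iii), any line graph on the nodes of $H$ disagrees with $H$ on every tuple of at least one of these families. At level $j$, the number of choices of $c$ is
$$\tfrac12(1-1/K)^j\,s/s_{j+1}\ \ge\ s/(8s_{j+1}).$$
Different choices give different first entries. Summing over the $K$ levels gives at least $Ks^3/128$ tuples of disagreement. So any line graph disagrees with $H$ on a fraction at least $K/(128s)$ of the 4-sets.

We now pass to general $n$. By Lemma 2.1, both probabilities in the theorem increase with $n$, so we may assume $n\le\sqrt N$. Put $k=\max(1,\lfloor n/16\rfloor)$ and choose $H$ with $N/(2k)\le s\le N/k$. In case (ii), do so by taking the largest $K$ with $K^{3^{K+1}+2}\le N/k$, and then the largest admissible $b$. Since $N/k\ge\sqrt N$, this $K$ is at least a constant times $\log\log N$.

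Form $G$ by linking $k$ copies of $H$ with $k-1$ bridges and attaching the remaining nodes as leaves. The marginal structure of $G$ on each copy is $H$, and that of $L$ is a line graph. In each copy, therefore, a fraction at least $\epsilon$ of the 4-sets force the event in question when contained in $A$. Here $\epsilon=3/(8s)$ in (i) and $\epsilon=K/(128s)$ in (ii).

A given copy receives at least four sampled nodes with probability at least $1/20$. For $n<16$, this holds because the copy contains at least half the nodes. For $n\ge16$, it follows from Chebyshev's inequality, since the count has mean at least $8$ and variance at most its mean.

Let $Z$ be the number of copies receiving at least four nodes. Given the counts, the samples within the copies are independent and uniform. By concavity, the event has probability at least
$$\mathbb E\big[1-(1-\epsilon)^Z\big]\ \ge\ \frac{\mathbb EZ}{k}\big(1-(1-\epsilon)^k\big)\ \ge\ \frac{1-e^{-k\epsilon}}{20}.$$
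Since $k/s\ge k^2/N\ge n^2/(1024N)$, both claims follow. □

## 7 Combined structures and coherent priors

Following Kim (n.d.), a *combined structure* of $G_{A_1},\dots,G_{A_m}$ is a graph on $U=\bigcup_iA_i$ that has these marginal structures.

**Corollary 7.1** *Let $G$ be decomposable, and let each of $A_1,\dots,A_m$ be a uniform $n$-set, with arbitrary dependence between the sets. With probability at least $1-14mn^2/N$, the marginal structures have a combined structure that is the line graph of a forest and contains every edge of $G_U$.*

**Proof:** Take $L_U$ with $L$ from Theorem 5.1, and apply a union bound. □

So when $mn^2=o(N)$, Kim's case of single-node connectors is, with high probability, the only one that arises.

A Bayesian treatment of model structure needs a prior on graphs (see Byrne and Dawid, 2015). Call a prior *exchangeable* if it is invariant under relabelling. Call a sequence $(\pi_n)_{n\ge1}$ of exchangeable priors on graphs with nodes $1,\dots,n$ *coherent* if marginalization takes $\pi_{n+1}$ to $\pi_n$.

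**Corollary 7.2** *Let $\pi$ be an exchangeable prior on graphs with $N$ nodes, and let $\pi^{(n)}$ be the resulting law of the marginal structure on $n$ nodes. There is a coherent sequence $(\pi_n)$ with*
$$d_{TV}(\pi^{(n)},\pi_n)\le14n^2/N\qquad\text{for all }n\le N.$$
*For $n\ge4$, the order $\min\{1,n^2/N\}$ is optimal, even for priors on trees.*

**Proof:** Regard the edges of a multigraph $M$ with $N$ edges as unit intervals, and drop independent uniform points on them. Join two of the first $n$ points if some path between them avoids the other $n-2$. The resulting laws $\omega_n(M)$ are coherent.

Except with probability at most $n^2/(2N)$, the points fall on distinct edges. Given this event, the law is $\mu_n(L(M))$. Now take $M$ from Theorem 4.1 and average over $G\sim\pi$.

For optimality, Theorem 4.1 with $N\to\infty$ shows that every coherent sequence is concentrated on line graphs. A random relabelling of the tree in Theorem 6.1(i) gives the lower bound. □

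## 8 Discussion and concluding remarks

The results concern separation only, so they apply to variables of any type. A distribution that is globally Markov with respect to $G$ has an $A$-marginal that is globally Markov with respect to $G_A$. If the distribution is faithful to $G$, then $G_A$ describes the conditional independences of that marginal exactly.

Random choice of the observed variables is essential, since a chosen margin can have any structure. Corollary 7.1 can thus be read as a statement about design. In the decomposable case, a study with $mn^2=o(N)$ needs deliberately chosen margins if it is to detect a connector with several nodes, or a connector with three branches.

The factor $\log\log N$ comes from nested nodes that are cut nodes and also belong to larger minimal separators. Theorem 4.1 avoids it by letting a tip stand in for a base. Theorem 6.1(ii) shows that some such exchange is necessary. We have not tried to optimize the numerical constants.

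## Appendix: Proofs

**Proof of Lemma 4.1:** Let $X$ be regular, with set of entries $A$. Call a chain $P$ *live* if $A$ meets $D_P\setminus\{t_P\}$. Call it *switched* if it is live and $A$ meets $\{c_P,t_P\}$. By (d), a switched chain $P$ has a parent $Q$, and
$$A\cap D_Q\subseteq D_P\cup\{c_P\}.\tag{2}$$
In particular, $P$ is the only live child of $Q$. So the transpositions $(c_P\ t_P)$ of the switched chains are disjoint. Let $\tau$ be their product, and put
$$\phi(X)=\big(e(\tau x_1),\dots,e(\tau x_n)\big).$$

*Injectivity.* Each of $c_P$ and $t_P$ lies in $D_R\setminus\{t_R\}$ exactly when $R$ is a proper ancestor of $P$. Hence $\tau X$ has the same live chains as $X$. It also has the same switched chains, since no other live chain shares a base with a switched one. Thus $\tau$, and then $X$, can be recovered from $\phi(X)$.

*Equality of the graphs.* Let $F$ be the set of entries of $\phi(X)$, and let $F_0$ consist of the edges $e(\tau x)$ for non-tips $x\in A$. Let $I$ consist of the stems of the chains that are not live, and the edges $e(c_P)$ for switched $P$. Then
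$$F_0\subseteq F\subseteq F_0\cup I.$$

The *anchors* of a non-tip $x\in A$ are the ends of $e(\tau x)$. A tip $x=t_P\in A$ has the single anchor $c_P^-$, which is an end of $e(\tau x)$ whether or not $P$ is switched. For distinct $x,y\in A$, we show that the following are equivalent:

1. $x,y$ are adjacent in $G_A$;
2. $e(\tau x),e(\tau y)$ are adjacent in $L(M)_F$;
3. an anchor of $x$ is connected to an anchor of $y$ in $M-F_0$;
4. an anchor of $x$ is connected to an anchor of $y$ in $M-F_0-I$.

Statement 4 implies 2 because $F\subseteq F_0\cup I$. Statement 2 implies 3 because, for a tip $x$, the edge $e(\tau x)$ is present in $M-F_0$.

For the other implications, define the *star* of a node $v$ to consist of the stems of the chains with base $v$, together with $e(v)$ if $v\in V$ is not a tip. These edges join $v^-$ to the other ports of $v$, and the stars partition $E(M)$. The set $F_0$ consists of one edge from the star of each non-tip in $A$. We also use the following consequence of (c): if $t_P\in A$, then iterating $\mathrm{lo}$ leads from $t_P$ to $c_P$ with all nodes after $t_P$ outside $A$.

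*1 implies 3.* The ports of a node outside $A$ are connected to each other in $M-F_0$. So a path witnessing 1 connects a port of $x$ to a port of $y$ in $M-F_0$. If $x$ is not a tip, each of its ports is an anchor or is joined to the anchor $x^-$ by a star edge outside $F_0$. If $x=t_P$, its only port is connected to $c_P^-$ by following $\mathrm{lo}$. The same holds for $y$.

*3 implies 4.* For a chain $R$, let $M_R$ consist of the junctions $R^+$ and $v^\pm$ for $v\in R$, and the edges $e(v)$ for $v\in R\setminus\{t_R\}$. These multigraphs are disjoint, and the stems link them according to the forest of chains. Every stem is therefore a bridge.

Every anchor is a vertex $\rho^-$ or lies in $M_R$ for a live $R$. No live chain lies below a chain that is not live. Hence a path $\Lambda$ between anchors in $M-F_0$ uses no stem in $I$.

Now let $P$ be switched, with base $c$ and parent $Q$. By (2), the only possible anchors in $M_Q$ are $Q^+$ and $c^-$. These are also the only points at which stems of live chains meet $M_Q$. Thus, if $\Lambda$ uses $e(c)$, its segment in $M_Q$ runs between $Q^+$ and $c^-$. Replace that segment by the walk from $c^-$ to $Q^+$ along
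$$e(\mathrm{lo}(c)),\ e(\mathrm{lo}(\mathrm{lo}(c))),\ \dots,$$
stopping when $\mathrm{lo}$ reaches $c_Q$. This walk avoids $e(c)$, which by (2) is the only edge of $M_Q$ in $F_0\cup I$. Doing this for every switched chain proves 4.

*4 implies 1.* The set $F_0\cup I$ contains the whole star of every node of $A$. Put $\kappa(\rho^-)$ equal to the component containing $\rho$. By Lemma 3.2, $\kappa$ is then constant on each component of $M-F_0-I$.

The value of $\kappa$ at an anchor of $x$ contains a $G'$-neighbor of $x$. This follows from (b) for a non-tip, and by following $\mathrm{lo}$ for a tip. So $x$ and $y$ have neighbors in a common component of $G'-A$, which proves 1. □

**Proof of Lemma 5.1:** We use the following criterion. Let $\Pi$ be a union of junctions that divides no class. Suppose that $\Pi$ contains all ports of $x$ and none of $y$, and that only nodes of $S$ have ports both inside and outside $\Pi$. Then $S$ separates $x,y$ in $L$. Indeed, nodes adjacent in $L$ have ports in a common merged junction, and that junction lies entirely inside or entirely outside $\Pi$.

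Assume that neither (E1) nor (E2) occurs. Every edge of $G_A$ is an edge of $L_A$. So let $x,y$ be non-adjacent in $G_A$, and let $S\subseteq A$ be a minimal separator of them in $G$. It suffices to show that $S$ separates them in $L$.

*Case $S=\emptyset$.* Take $\Pi$ to be the ports in the component of $\hat G$ containing $x$.

*Case $S=\{v\}$.* Let $Q$ be the chain of $v$. At least one of $x,y$ is a descendant of $v$. The descendants lie in $D_Q$, and all but at most one of the components they form are sets $D_P$ with $c_P=v$. If both $x$ and $y$ were descendants, one would lie in such a $D_P$ and the other in $D_Q\setminus D_P$, contrary to (d). So exactly one is a descendant, say $x$.

Since (E1) fails, $v$ has the cut split. Take $\Pi$ to be the ports of the descendants of $v$, together with the ports of $v$ outside its home block. The criterion applies.

*Case $|S|\ge2$.* Let $C_x,C_y$ be the components of $\hat G-S$ containing $x,y$, and put
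$$\Pi=\{\pi:\kappa(\pi)\subseteq C_x\}.$$
By Lemma 3.2, this is a union of junctions. It contains all ports of nodes in $C_x$ and no port of a node outside $C_x\cup S$.

Any two nodes $u,v\in S$ lie on a cycle formed by a path through $C_x$ and a path through $C_y$. Let $B$ be the block containing this cycle. Of its two edges at $v$, one lies in a port in $\Pi$ and the other in a port outside $\Pi$. Thus $v$ has two ports in $B$, so it is an inner node of $B$. The same holds for $u$. Consequently all nodes of $S$ are inner nodes of one home block $B$.

The nodes outside $W_v$ in this component of $\hat G$ form a connected set disjoint from $S$. So at least one of $x,y$ lies in $W_v$, and so does $u$. Since (E2) fails, every node of $S$ has the series split. Since (E1) fails, no node of $S$ has a descendant in $A$.

For each $v\in S$, the ports of $v$ outside $B$ and the ports of its descendants form a union of junctions. Move this union into $\Pi$ if $v^-\in\Pi$, and out of $\Pi$ otherwise. The ports of $x$ and $y$ are unaffected, and no class is now divided. The criterion applies. □

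## References

Blair, J. R. S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation* (pp. 1–29). New York: Springer.

Byrne, S. and Dawid, A. P. (2015). Structural Markov graph laws for Bayesian model uncertainty. *The Annals of Statistics*, **43**, 1647–1681.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *The Annals of Probability*, **8**, 745–764.

Even, S. and Tarjan, R. E. (1976). Computing an st-numbering. *Theoretical Computer Science*, **2**, 339–344.

Hénard, O. and Maillard, P. (2016). On trees invariant under edge contraction. *Journal de l'École polytechnique – Mathématiques*, **3**, 365–400.

Keret, N., Taeb, A. and Shojaie, A. (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.

Kim, S.-H. (n.d.). Towards a statistical foundation in combining structures of decomposable graphical models. Manuscript, Korea Advanced Institute of Science and Technology.

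Kim, S.-H. (2006). Properties of Markovian subgraphs of a decomposable graph. In *MICAI 2006: Advances in Artificial Intelligence*. Springer. doi:10.1007/11925231_2.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Lauritzen, S. L., Rinaldo, A. and Sadeghi, K. (2019). On exchangeability in network models. *Journal of Algebraic Statistics*, **10**. arXiv:1709.03885.

Lempel, A., Even, S. and Cederbaum, I. (1967). An algorithm for planarity testing of graphs. In *Theory of Graphs* (pp. 215–232). New York: Gordon and Breach.

Nagamochi, H. and Ibaraki, T. (1992). A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica*, **7**, 583–596.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, **26**, 362–391.
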